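# When Does a Convergent Forgetting Design Exist? Exact Excitation Conditions for Proper GF-RLS with Bounded Covariance and Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proper generalized forgetting recursive least squares (GF-RLS) with two-sided covariance bounds converges under persistent excitation. For bounded regressors in any dimension, this article determines exactly how much excitation is needed for at least one such design to converge. First, when the regressors are known in advance, a convergent design exists if and only if no sequence of unit vectors with bounded variation produces square-summable outputs. Second, when the regressors are random with known law and forgetting must be causal, bounded variation is replaced by summable conditional drift. A single design then converges almost surely wherever any causal design in the class does. Third, this design tracks parameters whose increments have summable conditional means and second moments, under square-summable noise. Where the excitation condition fails, no estimator of any kind has this property. Lastly, rotating regressors in the plane separate these conditions and show that no causal forgetting rule in the class is best for all regressors.

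**Index Terms:** identification, minimax duality, persistent excitation, quasimartingales, recursive least squares.

## I. Introduction

Forgetting keeps recursive least squares (RLS) responsive to parameter changes by preventing its covariance from vanishing. Two-sided covariance bounds have long been a design goal [1], [2]. Lai and Bernstein [3] made this goal precise through generalized forgetting RLS (GF-RLS), which contains many published algorithms. They impose three conditions on the design: the forgetting matrix is positive semidefinite, the covariance after forgetting is bounded above, and the covariance is bounded below. We call such a design *admissible*. Their fourth condition, bounded and persistently exciting regressors, concerns the data and makes every admissible design converge.

This separation of design and data raises a question. *For which data does at least one admissible design converge?* Three lines of earlier work bear on it.

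*1) Weak Excitation:* RLS without forgetting converges exactly when the smallest eigenvalue of the accumulated information diverges [4]. Its covariance then vanishes, so it is not admissible. Conditions weaker than persistent excitation are known for the continuous-time gradient estimator [5]. Vanishing probing signals for RLS are constructed in [6], where the effect of forgetting is left open. Each of these results concerns one fixed algorithm.

*2) Random Regressors:* Conditional excitation conditions give stability of the Kalman filter, least mean squares, and exponential forgetting [7]. Here too the algorithm is fixed. To our knowledge, it has not been asked whether the need to choose forgetting matrices causally limits convergence.

*3) Robustness:* The tracking bounds of [3] require persistent excitation. Estimators outside the GF-RLS form can identify fixed parameters from noiseless data under interval excitation [8]. It is therefore natural to ask whether admissible designs lose anything against arbitrary estimators once noise and parameter changes are present.

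### A. Contributions

All results assume bounded regressors.

1. For regressors known in advance, we give a necessary and sufficient condition for a convergent admissible design to exist, together with lower and upper bounds on contraction. See Section III.
2. For random regressors, we identify the largest event on which a causal admissible design can converge. One design, which depends on the law of the regressors, attains it. See Section IV.
3. We show that the same condition decides whether any estimator can track parameters whose increments have summable conditional means and second moments, under square-summable noise. See Section V.
4. We compute exact thresholds for rotating regressors. We also give an explicit admissible design that converges on regressors for which the gradient algorithm and exponential resetting fail. See Section VI.

Our designs use covariance resetting [9]. The passage from finite-horizon duality to a quasimartingale is modeled on no-arbitrage arguments in mathematical finance [10], [11], although no result of those works is used.

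### B. Notation and Terminology

The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm, and $\|x\|_R^2\triangleq x^{\rm T}Rx$. Symmetric matrices are ordered by $\preceq$. We write $A=A_+-A_-$ for the spectral decomposition of a symmetric matrix into positive and negative parts. The indicator of an event $G$ is $1_G$. The notation $u\asymp v$ means that $u/v$ lies between two positive constants.

## II. Generalized Forgetting Recursive Least Squares

For regressors $\phi_k\in\mathbb R^{p\times n}$ and measurements $y_k\in\mathbb R^p$, GF-RLS [3] is

$$P_{k+1}^{-1}=P_k^{-1}-F_k+\phi_k^{\rm T}\phi_k,$$

$$\theta_{k+1}=\theta_k+P_{k+1}\phi_k^{\rm T}(y_k-\phi_k\theta_k).$$

The weighting matrices of [3] are regarded as given and are absorbed into $\phi_k$ and $y_k$. A *design* is a choice of $P_0\succ0$ and symmetric forgetting matrices $F_k\prec P_k^{-1}$. Write

$$S_k\triangleq\phi_k^{\rm T}\phi_k,\qquad R_k\triangleq P_k^{-1},\qquad B_k\triangleq R_k-F_k.$$

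Throughout, there is a constant $\beta$ such that $S_k\preceq\beta I$ for all $k$. Any positive-definite sequence $(B_k)$ determines a design through

$$P_0=B_0^{-1},\qquad F_0=0,\qquad F_{k+1}=B_k+S_k-B_{k+1}.\tag{1}$$

The design conditions of [3], required here for all $k\ge0$, are:

- **A1)** $F_k\succeq0$, that is, the design is *proper*.
- **A2)** $B_k^{-1}\preceq bI$ for some $b<\infty$.
- **A3)** $P_k\succeq aI$ for some $a>0$.

With fixed parameters and no noise, the estimation error obeys $x_{k+1}=M_kx_k$, where

$$M_k\triangleq I-P_{k+1}S_k=R_{k+1}^{-1}B_k.$$

Let $\Phi_{k,j}\triangleq M_{k-1}\cdots M_j$ and $\Phi_{j,j}\triangleq I$.

**Definition 1.** A design is *admissible* if it satisfies A1)–A3). It *converges* if $\Phi_{k,0}\to0$.

Each $M_k$ is invertible, so convergence is equivalent to $\Phi_{k,j}\to0$ for any one $j$. Under A1) and A2), it is the global asymptotic stability studied in [3].

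For any prescribed $b,\varepsilon>0$, the designs in Theorems 1 and 2 satisfy

$$b^{-1}I\preceq B_k\preceq(1+\varepsilon)b^{-1}I.\tag{2}$$

This implies A2), and it implies A3) with $1/a=(1+\varepsilon)/b+\beta$.

## III. Stability with Regressors Known in Advance

Consider the following conditions on the data.

- **E1)** For every unit vector $e$, $\ \sum_{k\ge0}\|\phi_ke\|^2=\infty$.
- **E2)** For every sequence of unit vectors $(e_k)$,
$$\sum_{k\ge0}\big(\|\phi_ke_k\|^2+\|e_{k+1}-e_k\|\big)=\infty.$$

The finite-horizon counterpart of E2) is the *excitation index*

$$\mathcal X_{j,k}\triangleq\min_{\|e_j\|=\dots=\|e_k\|=1}\ \sum_{i=j}^{k-1}\big(\|\phi_ie_i\|^2+\|e_{i+1}-e_i\|\big).$$

**Theorem 1.** Let $(\phi_k)$ be a bounded regressor sequence.

1. Every admissible design satisfies, for all $j\le k$,
$$\|\Phi_{k,j}\|\ge1-\sqrt{b\,\mathcal X_{j,k}}-\sqrt{b/a}\;\mathcal X_{j,k}.\tag{3}$$
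2. For all $b,\varepsilon>0$, there is a design satisfying A1) and (2) such that, for all $j\le k$,
$$\|\Phi_{k,j}\|^2\le(1+\varepsilon)(1+\mu)^{1-\mathcal X_{j,k}/(3+\beta)},\qquad \mu\triangleq\frac{\min\{b,\varepsilon/2\}}{4n(1+\varepsilon)}.\tag{4}$$
3. A convergent admissible design exists if and only if E2) holds.
4. A convergent design satisfying A1) and A2) exists if and only if E1) holds.

*Proof:* See Appendix B.

### A. Discussion of Conditions E1) and E2)

Condition E1) is equivalent to the weak persistent excitation of [4]. Statement 4) extends its necessity from RLS to every design satisfying A1) and A2). Statements 3) and 4) then give the exact cost of A3): the data must excite every direction that moves along a path of finite length, as well as every fixed direction.

Condition E2) involves neither $a$ nor $b$. Hence, if any admissible design converges, one converges with $B_k$ in an arbitrarily thin band. Section VI shows that the band cannot in general have zero width.

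The design in statement 2) is obtained by solving one finite semidefinite program between consecutive resets.

## IV. Stability with Random Regressors and Causal Forgetting

Let $(\Omega,\mathcal H,\mathbb P)$ be a probability space with a filtration $(\mathcal H_k)$ that generates $\mathcal H$. Write $\mathbb E_k\triangleq\mathbb E[\,\cdot\mid\mathcal H_k]$. Let $(\phi_k)$ be adapted, with $\beta$ deterministic. No independence, stationarity, or mixing is assumed.

A design is *causal* if $P_0$ is $\mathcal H_0$-measurable and $(F_k)$ is adapted. It is admissible if A1)–A3) hold almost surely (a.s.), where $a$ and $b$ may be random.

For an adapted sequence $e=(e_k)$ of unit vectors, define

$$\mathcal X(e)\triangleq\sum_{k\ge0}\big(\|\phi_ke_k\|^2+\|\mathbb E_ke_{k+1}-e_k\|\big).\tag{5}$$

**Definition 2.** The *blind event* $\Omega_{\rm b}$ is the essential union of the events $\{\mathcal X(e)<\infty\}$. That is, it is a countable union of such events that contains each of them up to a null set. Its complement $\Omega_{\rm e}$ is the *excited event*.

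**Theorem 2.** Let $(\phi_k)$ be bounded and adapted.

1. Every causal admissible design fails to converge a.s. on $\Omega_{\rm b}$.
2. For all $b,\varepsilon>0$, there is a causal design satisfying A1) and (2) that converges a.s. on $\Omega_{\rm e}$.

In particular, an a.s. convergent causal admissible design exists if and only if the following holds.

- **E3)** For every adapted sequence $e$ of unit vectors, $\mathcal X(e)=\infty$ a.s.

*Proof:* See Appendix C.

### A. Discussion of Condition E3)

Condition E2) counts all motion of an unexcited direction, whereas E3) counts only its predictable part. Informally, A3) limits how much information can be stored, so the design must choose what to discard. The best choice depends on where the unexcited direction will move next, and martingale motion gives no indication of this.

A fixed amount of preview does not help.

**Corollary 1.** For every integer $L\ge1$, replacing $\mathcal H_k$ by $\mathcal H_{k+L}$ leaves $\Omega_{\rm e}$ unchanged up to a null set.

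*Proof:* Causal designs remain causal, so by Theorem 2 the excited event cannot shrink. For unit vectors,

$$\mathbb E_k\|e_{k+1}-e_k\|^2=-2e_k^{\rm T}(\mathbb E_ke_{k+1}-e_k)\le2\|\mathbb E_ke_{k+1}-e_k\|.\tag{6}$$

Thus $\sum\|e_{k+1}-e_k\|^2<\infty$ a.s. on $\{\mathcal X(e)<\infty\}$. Moreover,

$$\|\phi_ke_{k+L}\|^2\le2\|\phi_ke_k\|^2+2\beta L\sum_{i=k}^{k+L-1}\|e_{i+1}-e_i\|^2.$$

On that event, the sum (5) for $(e_{k+L})$ and the new filtration is therefore finite a.s. Hence the blind event cannot shrink either. ∎

## V. Robustness to Time-Varying Parameters and Noise

In the setting of Section IV, suppose that

$$y_k=\phi_k\theta_{{\rm true},k}+v_k,\qquad\delta_k\triangleq\theta_{{\rm true},k+1}-\theta_{{\rm true},k}.$$

Here $(\theta_{{\rm true},k})$ and $(v_k)$ are adapted, and each $\theta_{{\rm true},k}$ is square integrable. The term $v_k$ may include the effect of regressor noise and need not have zero mean. Consider the event $\mathcal A$ on which

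$$\sum_{k\ge0}\big(\|v_k\|^2+\|\mathbb E_k\delta_k\|+\mathbb E_k\|\delta_k\|^2\big)<\infty.\tag{7}$$

**Theorem 3.** Let $(\phi_k)$ be bounded and adapted.

1. For every causal admissible design, $\theta_{k+1}-\theta_{{\rm true},k}\to0$ a.s. on $\mathcal A\cap\{\Phi_{k,0}\to0\}$. For the design of Theorem 2, this holds a.s. on $\mathcal A\cap\Omega_{\rm e}$.
2. For every adapted sequence $e$ of unit vectors, there are two choices of parameters and noise that produce identical measurements, have parameters at distance one at every step, and both satisfy (7) on $\{\mathcal X(e)<\infty\}$.

*Proof:* Statement 1) is proved in Appendix D. For statement 2), take $(\theta_{{\rm true},k},v_k)$ equal to $(0,0)$ and to $(e_k,-\phi_ke_k)$. Both give $y_k=0$, and (7) follows from (5) and (6). ∎

### A. Specialization to Deterministic Data

On a one-point probability space, (7) says that the parameters have bounded variation and the noise is square summable. Theorems 1 and 3 give the following.

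**Corollary 2.** For a bounded regressor sequence, the following are equivalent.

1. Condition E2) holds.
2. Some estimator, possibly nonlinear and noncausal, has error tending to zero for all parameters of bounded variation and all square-summable noise.
3. Some admissible GF-RLS design has this property.

## VI. Rotating Regressors as a Special Case

Let $n=2$, $p=1$, $\psi_0=0$, and

$$\phi_k=[\cos\psi_k\ \ \sin\psi_k],\qquad\omega_k\triangleq\psi_{k+1}-\psi_k,\qquad|\omega_k|\le\tfrac14.$$

We compare with exponential resetting [12], for which

$$F_k=(1-\lambda)(R_k-R_\infty),\qquad0\le\lambda<1,\qquad R_0\succeq R_\infty\succ0.\tag{8}$$

This design is admissible. The case $\lambda=0$ is the normalized gradient algorithm.

**Theorem 4.** For these regressors, the following statements hold.

1. If $\sum\omega_k^2=\infty$, every admissible design converges. If $\sum\omega_k^2<\infty$, no design of the form (8) converges.
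2. Suppose that $\omega_k\ge0$ for all $k$. Let $u_k\triangleq\phi_k^{\rm T}$ and $h_k\triangleq[-\sin\psi_k\ \ \cos\psi_k]^{\rm T}$. Then
$$B_k=I-\tfrac12(u_kh_k^{\rm T}+h_ku_k^{\rm T})\tag{9}$$
defines an admissible design, and $\|\Phi_{k,j}\|^2\le3\prod_{i=j}^{k-1}(1+\omega_i/3)^{-1}$.
3. Let $\omega_k=\frac14\sigma_k(k+1)^{-\gamma}$ with $\gamma>0$, and let $\mathcal H_k$ be generated by $\phi_0,\dots,\phi_k$. Each property in Table I holds a.s. in the stated range and fails a.s. outside it.

**Table I.** Exact thresholds for rotating regressors.

| Property | $\sigma_k\equiv1$ | Independent fair signs $\sigma_k$ |
|---|---|---|
| Exponential resetting converges | $\gamma\le1/2$ | $\gamma\le1/2$ |
| Some causal admissible design converges | $\gamma\le1$ | $\gamma\le1/2$ |
| Some admissible design with full preview converges | $\gamma\le1$ | $\gamma\le3/4$ |
| RLS without forgetting converges | $\gamma\le3/2$ | $\gamma\le1$ |

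*Proof:* See Appendix E.

The choice (9) uses only the current regressor. For constant $\omega_k=\omega>0$, it halves the error in $O(1/\omega)$ steps. Since $\mathcal X_{j,k}\le(k-j)\omega$, inequality (3) shows that this order is optimal for fixed $a$ and $b$.

**Corollary 3.** Consider any rule that fixes $P_0$, computes $F_k$ from $\phi_0,\dots,\phi_k$, and is admissible for all unit regressors in $\mathbb R^{1\times2}$. There is a sequence of unit regressors on which this rule does not converge although another admissible design does.

*Proof:* Take random signs and $\gamma=3/4$ in Table I. Almost every realization has the stated property. ∎

The dependence of the design in Theorem 2 on the law of the regressors is therefore unavoidable.

## VII. Conclusion

For bounded regressors, the existence of a convergent design satisfying A1) and A2) is decided by which unexcited directions the data allow. Without a lower covariance bound, only fixed directions obstruct convergence. With that bound, directions of bounded variation do so. With causality as well, directions of summable conditional drift do so. In the last two cases, the same obstruction defeats every estimator under the disturbances (7).

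The general causal design is an existence result, and we give no efficient way to compute it. We also do not characterize the regressors for which *every* admissible design converges, except in Section VI.

## Appendix A: Useful Lemmas

The first two lemmas are the usual least-squares energy estimates; compare [2], [3].

**Lemma 1.** Let $d^+\triangleq M_kd+P_{k+1}\phi_k^{\rm T}v$ and $q(z)\triangleq\|z-d\|_{B_k}^2+\|\phi_kz-v\|^2$. Then $d^+$ minimizes $q$, and

$$\|d^+\|_{R_{k+1}}^2=\|d\|_{B_k}^2+\|v\|^2-q(d^+).\tag{10}$$

Under A1), it follows that $\|d^+\|_{R_{k+1}}^2\le\|d\|_{R_k}^2+\|v\|^2$.

*Proof:* Since $R_{k+1}d^+=B_kd+\phi_k^{\rm T}v$, we have $q(z)=q(d^+)+\|z-d^+\|_{R_{k+1}}^2$. Set $z=0$. ∎

**Lemma 2.** If $0\prec c_1I\preceq B_i\preceq c_2I$ and $F_i\succeq f_iI$ with $f_i\ge0$ for all $i$, then

$$\|\Phi_{k,j}\|^2\le\frac{c_2}{c_1}\prod_{i=j+1}^k(1+f_i/c_2)^{-1}.$$

*Proof:* By (10) with $v=0$, every error trajectory satisfies $(1+f_i/c_2)\|x_i\|_{B_i}^2\le\|x_i\|_{R_i}^2\le\|x_{i-1}\|_{B_{i-1}}^2$. ∎

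Next, fix $j<T$ and $G\in\mathcal H$. Let $\mathcal Z$ be the set of adapted symmetric sequences $(Z_k)_{k=j}^{T-1}$ with $0\preceq Z_k\preceq I$. Put $Z_{j-1}\triangleq0$ and

$$r_k\triangleq\max\{0,\lambda_{\max}(Z_k-Z_{k-1}-S_k)\}.$$

The matrix $Z_k$ represents stored information, and $r_k$ measures any increase not supplied by $S_k$.

Let $\mathcal Y$ be the set of positive-semidefinite random sequences $(Y_k)_{k=j}^T$ with the following properties. For $k<T$, $Y_k$ is $\mathcal H_k$-measurable and $\operatorname{tr}Y_k\le1$. The last matrix $Y_T$ is $\mathcal H$-measurable and $\operatorname{tr}Y_T=1_G$. Put $D_k\triangleq\mathbb E_kY_{k+1}-Y_k$.

**Lemma 3.** The following extrema are attained and equal:

$$\nu_{j,T}\triangleq\max_{\mathcal Z}\mathbb E\Big[1_G\lambda_{\min}(Z_{T-1})-\sum_{k=j}^{T-1}r_k\Big]=\min_{\mathcal Y}\mathbb E\sum_{k=j}^{T-1}\big[\operatorname{tr}(S_kY_k)+\operatorname{tr}(D_k)_+\big].\tag{11}$$

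*Proof:* Define

$$\begin{aligned}\mathcal L(Z,Y)&\triangleq\mathbb E\Big[\operatorname{tr}(Y_TZ_{T-1})+\sum_{k=j}^{T-1}\operatorname{tr}\big(Y_k(Z_{k-1}+S_k-Z_k)\big)\Big]\\&=\mathbb E\sum_{k=j}^{T-1}\big[\operatorname{tr}(S_kY_k)+\operatorname{tr}(Z_kD_k)\big].\end{aligned}$$

The second line uses summation by parts and the adaptedness of $Z$.

Minimizing the first line over $\mathcal Y$ gives the left objective in (11). Maximizing the second over $\mathcal Z$ gives the right objective. In both cases the pointwise extremizers are multiples of spectral projections, so they have the required measurability.

The sets $\mathcal Z$ and $\mathcal Y$ are nonempty, convex, closed, and bounded in $L^2$, and hence weakly compact. The function $\mathcal L$ is affine and weakly continuous in each argument. By Sion's theorem [13], a separately continuous and separately affine function on a product of compact convex sets has equal max-min and min-max values. ∎

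We also use Doob's inequality, the martingale convergence theorems, and the following standard fact. If $(\xi_k)$ is nonnegative and adapted, then $\sum\xi_k<\infty$ a.s. on $\{\sum\mathbb E_k\xi_{k+1}<\infty\}$.

## Appendix B: Proof of Theorem 1

Here Lemma 3 is applied on a one-point space, with $G=\Omega$.

**Lemma 4.** If $\mathcal X_{j,T}\ge1$, then $\nu_{j,T}\ge1/(4n)$.

*Proof:* Suppose that $\nu\triangleq\nu_{j,T}<1/(4n)$, and let $Y$ be a minimizer in (11). Since $\sum\operatorname{tr}D_k=1-\operatorname{tr}Y_j\ge0$, we have $\sum\|D_k\|\le2\sum\operatorname{tr}(D_k)_+$.

Let $u$ be a unit eigenvector for the largest eigenvalue of $Y_T$, and set $w_k\triangleq Y_ku$. Then

$$\|w_k\|\ge u^{\rm T}Y_ku\ge1/n-\nu\ge1/(2n).$$

The Cauchy–Schwarz inequality gives

$$\|\phi_kw_k\|^2\le\operatorname{tr}(S_kY_k)\,u^{\rm T}Y_ku\le\operatorname{tr}(S_kY_k)\|w_k\|.$$

The unit vectors $e_k\triangleq w_k/\|w_k\|$ therefore satisfy $\|\phi_ke_k\|^2\le2n\operatorname{tr}(S_kY_k)$ and $\|e_{k+1}-e_k\|\le2n\|D_k\|$. Summing gives $\mathcal X_{j,T}\le4n\nu<1$. ∎

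*Proof of statement 1).* Given unit vectors $e_j,\dots,e_k$, let $x_i\triangleq\Phi_{i,j}e_j$ and $g_i\triangleq\|x_i-e_i\|_{R_i}$. Apply Lemma 1 with $d=x_i-e_i$ and $v=-\phi_ie_i$, so that $d^+=x_{i+1}-e_i$. This gives

$$g_{i+1}\le\sqrt{g_i^2+\|\phi_ie_i\|^2}+\|e_{i+1}-e_i\|_{R_{i+1}}.$$

Since $g_j=0$ and $R_k\succeq B_k\succeq b^{-1}I$, induction yields

$$b^{-1/2}\|x_k-e_k\|\le g_k\le\Big(\sum_{i=j}^{k-1}\|\phi_ie_i\|^2\Big)^{1/2}+\sum_{i=j}^{k-1}\|e_{i+1}-e_i\|_{R_{i+1}}.\tag{12}$$

Choose a sequence attaining $\mathcal X_{j,k}$ and use $R_{i+1}\preceq a^{-1}I$ to obtain (3).

*Proof of statement 2).* Put $t_1=0$, and let $t_{m+1}$ be the first $T$ with $\mathcal X_{t_m,T}\ge1$. On each *phase* $[t_m,t_{m+1})$, take a maximizer $Z$ in (11). If some $t_{m+1}$ does not exist, take $Z=0$ on the remaining infinite phase.

Let $s\triangleq\min\{1,\varepsilon/(2b)\}$. For $k$ in phase $m$, let $\rho_k\triangleq1-\sum_{i=t_m}^{k-1}r_i$ and

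$$B_k\triangleq(b^{-1}+s\rho_k)I+sZ_{k-1},\tag{13}$$

where $Z_{k-1}$ is read as zero at the first step of a phase. On each finite phase, Lemma 4 gives

$$\lambda_{\min}(Z_{t_{m+1}-1})-\sum_{i=t_m}^{t_{m+1}-1}r_i\ge\frac1{4n}.\tag{14}$$

Hence $0\le\rho_k\le1$, and (2) holds. Since $s\le1$ and $Z_{k-1}+S_k\succeq Z_k-r_kI$,

$$B_k+S_k\succeq\big(b^{-1}+s(\rho_k-r_k)\big)I+sZ_k.\tag{15}$$

If $k+1$ lies in the same phase, the right side is $B_{k+1}$, so $F_{k+1}\succeq0$ by (1). If $k+1=t_{m+1}$, then $B_{k+1}=(b^{-1}+s)I$, and (14) gives $F_{k+1}\succeq sI/(4n)$.

By Lemma 2, $\|\Phi_{k,j}\|^2\le(1+\varepsilon)(1+\mu)^{-N}$, where $N$ is the number of $t_m$ in $(j,k]$. Adding one step raises the excitation index by at most $\beta$, so every subinterval of a phase has index at most $1+\beta$. Joining two sequences of unit vectors costs at most $2$. Thus $\mathcal X_{j,k}\le(N+1)(3+\beta)$, which proves (4).

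*Proof of statement 3).* If E2) fails, then $\sup_k\mathcal X_{j,k}\to0$ as $j\to\infty$. By (3), no admissible design converges.

If E2) holds, the nondecreasing sequence $\mathcal X_{0,k}$ is unbounded. Otherwise, a diagonal limit of minimizers would violate E2). Now (4) gives convergence.

*Proof of statement 4).* If E1) fails for $e$, use (12) with $e_i\equiv e$ and $j$ large. That inequality did not use A3), and it gives $\|\Phi_{k,j}e\|\ge1/2$ for all $k\ge j$.

If E1) holds, compactness of the unit sphere gives $\lambda_{\min}(\sum_{i<k}S_i)\to\infty$. For $F_k\equiv0$, we then have $\Phi_{k,0}=P_kP_0^{-1}\to0$. ∎

## Appendix C: Proof of Theorem 2

*Proof of statement 1).* We use the first assertion of Theorem 3, whose proof in Appendix D is independent of this appendix. Given $e$, take $\theta_{{\rm true},k}=e_k$, $v_k=-\phi_ke_k$, and $\theta_0=0$. Then $\theta_k\equiv0$, so the error always has norm one. By (6), $\mathcal A=\{\mathcal X(e)<\infty\}$. Hence $\mathbb P(\mathcal X(e)<\infty,\ \Phi_{k,0}\to0)=0$. Take a countable union. ∎

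From now on, Lemma 3 is applied with $G=\Omega_{\rm e}$.

**Lemma 5.** For every $j$, $\ \sup_{T>j}\nu_{j,T}=\mathbb P(G)$.

*Proof:* Clearly $\nu_{j,T}\le\mathbb P(G)$. Suppose that, for some $\kappa>0$, $\nu_{j,T}\le\mathbb P(G)-\kappa$ for all $T>j$. We construct $e$ with $\mathbb P(G\cap\{\mathcal X(e)<\infty\})>0$, contradicting Definition 2.

Take a minimizer in (11) for each $T$. For $j\le k<T$, it satisfies

$$\mathbb E_k1_G-\operatorname{tr}Y_k=\mathbb E_k\sum_{i=k}^{T-1}\operatorname{tr}D_i\le\mathbb E_k\sum_{i=k}^{T-1}\operatorname{tr}(D_i)_+.$$

Consequently,

$$\mathbb E\big(\mathbb E_k1_G-\operatorname{tr}Y_k\big)_+\le\mathbb P(G)-\kappa.\tag{16}$$

Choose a sequence $T\to\infty$ along which each $Y_k$ converges weakly in $L^2$. Denote the limits again by $Y_k$, $k\ge j$, and their conditional increments by $D_k$. The limits are adapted and positive semidefinite, with trace at most one.

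Continuous convex functionals are weakly lower semicontinuous. Thus (16) holds for the limits. Applying the same fact to each finite partial sum gives

$$\mathbb E\sum_{k\ge j}\big[\operatorname{tr}(S_kY_k)+\operatorname{tr}(D_k)_+\big]\le1.\tag{17}$$

Every partial sum of $\mathbb E\operatorname{tr}D_k$ is at least $-1$. Therefore $\mathbb E\sum\operatorname{tr}(D_k)_-\le2$ and $\mathbb E\sum\|D_k\|\le3$.

Let $w_k$ be any fixed column of $Y_k$, and put $\Delta_k\triangleq w_{k+1}-w_k$. We have $\|w_k\|\le1$ and $\|\Delta_k\|^2=\|w_{k+1}\|^2-\|w_k\|^2-2w_k^{\rm T}\Delta_k$. Hence

$$\mathbb E\sum_k\|\mathbb E_k\Delta_k\|\le3,\qquad\mathbb E\sum_k\|\Delta_k\|^2\le7.\tag{18}$$

Thus $w_k$ is an $L^2$-bounded martingale plus the partial sums of an a.s. absolutely convergent series. It follows that $Y_k$ converges a.s. to some $Y_\infty$.

Since $\mathbb E_k1_G\to1_G$ a.s., bounded convergence in (16) gives $\mathbb E[1_G\operatorname{tr}Y_\infty]\ge\kappa$. We may therefore choose the column so that $\mathbb P(G\cap\{w_\infty\ne0\})>0$.

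Let $\pi(w)\triangleq w/\|w\|$ for $w\ne0$, and let $\pi(0)$ be a fixed unit vector. For $w\neq0$, the derivative satisfies $\|\pi'(w)\|\le1/\|w\|$. Moreover, there is an absolute constant $C$ such that, for all $z$,

$$\|\pi(w+z)-\pi(w)-\pi'(w)z\|\le C\|z\|^2/\|w\|^2.$$

For $\|z\|\le\|w\|/2$, this is Taylor's theorem. Otherwise it holds because the left side is at most $2+\|z\|/\|w\|$.

Set $e_k\triangleq\pi(w_k)$ for $k\ge j$ and $e_k\triangleq\pi(0)$ for $k<j$. On $\{w_k\ne0\}$,

$$\|\mathbb E_ke_{k+1}-e_k\|\le\frac{\|\mathbb E_k\Delta_k\|}{\|w_k\|}+C\frac{\mathbb E_k\|\Delta_k\|^2}{\|w_k\|^2},\qquad\|\phi_ke_k\|^2\le\frac{\operatorname{tr}(S_kY_k)}{\|w_k\|^2}.$$

The second inequality uses $w_kw_k^{\rm T}\preceq Y_k^2\preceq Y_k$. By (17) and (18), $\mathcal X(e)<\infty$ a.s. on $\{w_\infty\ne0\}$. This is the required contradiction. ∎

*Proof of statement 2).* By Lemma 5, choose deterministic times $0=t_1<t_2<\cdots$ with $\nu_{t_m,t_{m+1}}\ge\mathbb P(G)-4^{-m}$. A maximizer on phase $m$ satisfies

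$$\mathbb E\Big[1_G\big(1-\lambda_{\min}(Z_{t_{m+1}-1})\big)+\sum_{k=t_m}^{t_{m+1}-1}r_k\Big]\le4^{-m}.$$

By Markov's inequality and the Borel–Cantelli lemma, a.s. on $G$ and for all large $m$,

$$\sum_{k=t_m}^{t_{m+1}-1}r_k\le2^{-m},\qquad Z_{t_{m+1}-1}\succeq\tfrac12I.\tag{19}$$

Modify each phase as follows. At the first $k$ with $\sum_{i=t_m}^kr_i>2^{-m}$, replace $Z_k$ and all later matrices of that phase by zero. The corresponding $r_i$ become zero. The modified sequence is adapted, and it is unchanged on phases satisfying (19). It also satisfies $\sum_{k\ge0}r_k\le1$ for every outcome.

Define $B_k$ by (13), now with $\rho_k\triangleq1-\sum_{i<k}r_i\in[0,1]$. This design is causal and satisfies (2). Inequality (15) gives $F_k\succeq0$ for all $k$, and also $F_{t_{m+1}}\succeq sZ_{t_{m+1}-1}$. By (19), $F_k\succeq sI/2$ infinitely often a.s. on $G$. Lemma 2 gives convergence. ∎

## Appendix D: Proof of 1) of Theorem 3

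The error $d_k\triangleq\theta_{k+1}-\theta_{{\rm true},k}$ satisfies

$$d_{k+1}=M_{k+1}(d_k-\delta_k)+P_{k+2}\phi_{k+1}^{\rm T}v_{k+1}.$$

Fix $j$, and let $(z_k)_{k\ge j}$ solve the same recursion with $z_j=0$. Then

$$d_k=z_k+\Phi_{k+1,j+1}d_j.\tag{20}$$

Both $z_k$ and $R_{k+1}$ are $\mathcal H_k$-measurable. By Lemma 1, $U_k\triangleq\|z_k\|_{R_{k+1}}^2$ satisfies

$$U_{k+1}\le U_k-2z_k^{\rm T}R_{k+1}\delta_k+\|\delta_k\|_{R_{k+1}}^2+\|v_{k+1}\|^2.\tag{21}$$

Fix $L\ge1$, $0<\zeta\le1$, and $0<\eta<\zeta/(4L)$. Let $\tau$ be the first $k\ge j$ at which

$$U_k>\zeta,\quad\text{or}\quad\|R_{k+1}\|>L,\quad\text{or}\quad\sum_{i=j}^k\mathbb E_i\|\delta_i\|^2>\eta.$$

This is a stopping time, and $\|R_{i+1}z_i\|^2\le L\zeta$ for $j\le i<\tau$. The martingale

$$N_k\triangleq\sum_{j\le i<\min\{k,\tau\}}z_i^{\rm T}R_{i+1}(\delta_i-\mathbb E_i\delta_i)$$

therefore satisfies $\mathbb EN_k^2\le L\zeta\eta$. Doob's inequality gives

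$$\mathbb P\big(\sup_k|N_k|>\zeta/4\big)\le16L\eta/\zeta.$$

Let $\mathcal A_j$ be the event on which $\sup_k\|R_k\|\le L$ and

$$\sum_{k\ge j}\big(\|v_k\|^2+\|\delta_k\|^2+\|\mathbb E_k\delta_k\|+\mathbb E_k\|\delta_k\|^2\big)\le\eta.$$

On $\mathcal A_j\cap\{\sup_k|N_k|\le\zeta/4\}$, a finite $\tau$ would give, by summing (21),

$$\zeta<U_\tau\le\zeta/2+2L\eta<\zeta.$$

Hence $\sup_kU_k\le\zeta$ on this event. If the design also converges, (20) gives $\limsup_k\|d_k\|_{R_{k+1}}^2\le\zeta$.

As $j\to\infty$, the events $\mathcal A_j$ increase to $\mathcal A\cap\{\sup_k\|R_k\|\le L\}$ up to a null set. Therefore

$$\mathbb P\Big(\mathcal A,\ \sup_k\|R_k\|\le L,\ \Phi_{k,0}\to0,\ \limsup_k\|d_k\|_{R_{k+1}}^2>\zeta\Big)\le16L\eta/\zeta.$$

Let $\eta\to0$, then $\zeta\to0$, then $L\to\infty$. Since $b^{-1}I\preceq R_k\preceq a^{-1}I$, we obtain $d_k\to0$ a.s. on $\mathcal A\cap\{\Phi_{k,0}\to0\}$. The assertion about $\Omega_{\rm e}$ follows from statement 2) of Theorem 2. ∎

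## Appendix E: Proof of Theorem 4

*Proof of statement 1).* Let $x_{k+1}=M_kx_k$ and $V_k\triangleq\|x_k\|_{R_k}^2$. For an admissible design, Lemma 1 and $q(x_{k+1})\le q(x_k)$ give

$$b^{-1}\|x_{k+1}-x_k\|^2+|\phi_kx_{k+1}|^2\le V_k-V_{k+1}\le x_k^{\rm T}F_kx_k+|\phi_kx_k|^2.\tag{22}$$

Suppose that $x_k\not\to0$. Then $V_k$ decreases to a positive limit, and A3) bounds $\|x_k\|$ away from zero. By (22), both $\phi_kx_{k+1}$ and $\phi_{k+1}x_{k+1}$ are square summable. Since $|\sin\omega_k|\,\|x\|\le|\phi_kx|+|\phi_{k+1}x|$ for all $x$, it follows that $\sum\omega_k^2<\infty$.

Conversely, let $\sum\omega_k^2<\infty$ and consider (8), for which

$$F_k=(1-\lambda)\Big[\lambda^k(R_0-R_\infty)+\sum_{i<k}\lambda^{k-1-i}S_i\Big].\tag{23}$$

Start at a step $j$ with $x_j\ne0$ and $\phi_jx_j=0$, and let $\chi_k\triangleq|\phi_kx_k|/\|x_k\|$. We have

$$\phi_kx_{k+1}=\frac{\phi_kx_k}{1+\phi_kB_k^{-1}\phi_k^{\rm T}},\qquad\|x_{k+1}-x_k\|\le b\chi_k\|x_k\|.$$

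Since $B_k^{-1}\succeq aI$, whenever $b\chi_k<1$ it follows that

$$\chi_{k+1}\le\frac{\chi_k}{(1+a)(1-b\chi_k)}+|\omega_k|.$$

Choose $\chi_*>0$ so small that $\alpha\triangleq[(1+a)(1-b\chi_*)]^{-1}\in(0,1)$. Choose $j$ so that $|\omega_k|\le(1-\alpha)\chi_*$ for $k\ge j$. By induction, $\chi_k\le\chi_*$ and $\chi_{k+1}\le\alpha\chi_k+|\omega_k|$. Hence $\sum\chi_k^2<\infty$.

For $i<k$,

$$\frac{|\phi_ix_k|^2}{\|x_k\|^2}\le2\chi_k^2+2(k-i)\sum_{l=i}^{k-1}\omega_l^2.$$

With (23), this shows that $\sum_kx_k^{\rm T}F_kx_k/\|x_k\|^2<\infty$. By (22) and $V_k\ge\|x_k\|^2/b$, the numbers $1-V_{k+1}/V_k\in[0,1)$ are summable. Thus $\lim V_k>0$, and A3) gives $x_k\not\to0$.

*Proof of statement 2).* The eigenvalues of (9) are $1/2$ and $3/2$. In the basis $(u_k,h_k)$, equation (1) gives

$$F_{k+1}=\begin{bmatrix}1-\sin\omega_k\cos\omega_k&-\sin^2\omega_k\\-\sin^2\omega_k&\sin\omega_k\cos\omega_k\end{bmatrix}.$$

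By Gershgorin's theorem and $0\le\omega_k\le1/4$,

$$\lambda_{\min}(F_{k+1})\ge\sin\omega_k(\cos\omega_k-\sin\omega_k)\ge\omega_k/2.$$

The design is therefore admissible, and Lemma 2 gives the bound.

*Proof of statement 3).* Statement 1) gives the first row. Together with Theorem 1, it also gives every entry for $\gamma\le1/2$. Assume from now on that $\gamma>1/2$.

Write unit vectors as $e_k=[-\sin g_k\ \ \cos g_k]^{\rm T}$ with $|g_{k+1}-g_k|\le\pi$. Then

$$\phi_ke_k=\sin(\psi_k-g_k),\qquad\|e_{k+1}-e_k\|\asymp|g_{k+1}-g_k|.$$

If the sum in E2) is finite, then $\psi_k-g_k$ has increments tending to zero and sine tending to zero. It therefore converges to a multiple of $\pi$, which can be absorbed into $g$. Thus E2) fails exactly when

$$\psi=g+f,\qquad\sum|g_{k+1}-g_k|<\infty,\qquad\sum f_k^2<\infty\tag{24}$$

for some $g$ and $f$. Likewise, E1) fails exactly when (24) holds with $g$ constant.

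*Constant signs.* For $\gamma\le1$, the design (9) converges, and so E1) also holds. For $\gamma>1$, (24) holds with $g=\psi$. In that case $\psi_\infty-\psi_k\asymp k^{1-\gamma}$, which is square summable exactly when $\gamma>3/2$. Theorem 1 gives the first column.

*Random signs, causal designs.* We have $\phi_kh_k=0$ and $\mathbb E_kh_{k+1}=(\cos\omega_k)h_k$. Hence $\mathcal X(h)\le\frac12\sum\omega_k^2<\infty$. By Theorem 2, every causal admissible design fails a.s.

*Random signs, full preview.* For $\gamma>1$, (24) holds with $g=\psi$. For $\gamma\le1$, partition time into consecutive blocks $[t,t+2\ell)$ with $\ell=\lceil(t+1)^{2\gamma/3}\rceil$. On each block, $|\omega_k|\asymp\ell^{-3/2}$. Moreover,

$$\sum_{\rm blocks}\ell^{-1}<\infty\iff\sum_{k\ge1}k^{-4\gamma/3}<\infty\iff\gamma>3/4.$$

Take $g_k=\psi_t$ on each block. The expected contribution of that block to the two sums in (24) is $O(\ell^{1/2}\ell^{-3/2}+\ell^2\ell^{-3})=O(\ell^{-1})$. Thus (24) holds a.s. if $\gamma>3/4$.

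For the converse, define on each block

$$Q\triangleq\ell^{-1}\sum_{k=t}^{t+\ell-1}(\psi_{k+\ell}-\psi_k).$$

These variables are independent across blocks. Each is a weighted sum of fair signs with $\mathbb EQ^2\asymp\ell^{-2}$. By the Paley–Zygmund inequality, $\mathbb P(Q^2\ge\frac12\mathbb EQ^2)\ge1/12$. Every decomposition $\psi=g+f$ satisfies

$$|Q|\le\sum_{\rm block}|g_{k+1}-g_k|+\Big(\frac2\ell\sum_{\rm block}f_k^2\Big)^{1/2}.\tag{25}$$

Each block with $Q^2\ge\frac12\mathbb EQ^2$ therefore contributes at least a fixed multiple of $\ell^{-1}$ to the sums in (24), whatever the decomposition. For $\gamma\le3/4$, these lower bounds are independent, uniformly bounded, and have a divergent sum of means. Their sum is infinite a.s., so E2) holds a.s.

*Random signs, no forgetting.* For $\gamma>1$, we have $\mathbb E\sum(\psi_k-\psi_\infty)^2\asymp\sum_{k\ge1} k^{1-2\gamma}<\infty$, so E1) fails a.s. For $\gamma\le1$, use blocks with $\ell=t+1$. Then $\ell\,\mathbb EQ^2\asymp\ell^{2-2\gamma}\ge1$. By the second Borel–Cantelli lemma, $\ell Q^2$ exceeds a fixed positive number on infinitely many blocks a.s. Inequality (25) with $g$ constant then shows that E1) holds a.s. ∎
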